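\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{Propo}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\Ls{{\mathcal{L}_{2,{\rm sym}}}}
\def\esp{{\mathbb{E}}}
\def\pb{{\mathbb{P}}}
\def\rl{{\mathbb{R}}}
\def\U{{\bf U}}
\def\Un{{\bf 1}}
\def\elaw{\stackrel{d}{=}}

\begin{document}

\title{On the range of cumulative Tsallis entropies in the symmetric case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Cumulative entropy; Gamma function; Logistic distribution; Tsallis entropy; Tukey lambda distribution}

\subjclass[2020]{33B15; 60E15; 62E10; 94A17}

\begin{abstract}
We give a short proof of the theorem of Dulac and Simon on the range of the cumulative Tsallis entropy of index $s>-1/2$ over symmetric distributions with unit variance. The proof consists in bounding a function by its positive part. The equality case of this one inequality identifies the maximizer and provides an explicit distribution for every positive value in the range. Atoms are allowed throughout, and the value of $s$ matters only when the final constant is evaluated. We also shorten the proof of a related inequality for the Gamma function.
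\end{abstract}

\maketitle

\section{Introduction and notations}

Let $\Ls$ be the set of real random variables $X$, possibly with atoms, such that $X\elaw -X$ and $0<\sigma_X^2=\esp[X^2]<\infty$. We write $F(x)=\pb[X\le x]$ and $\bar F(x)=\pb[X>x]$, and $\U$ stands for a uniform random variable on $(0,1)$. The cumulative Tsallis entropy of index $s>-1$ is
\begin{equation}
\label{Def}
\Delta_s(X)\;=\;\int_\rl g(F(x))\,dx,\qquad\mbox{where}\qquad g(p)\;=\;\frac{p\,(1-p^s)}{s}
\end{equation}
for $s\neq0$ and $g(p)=-p\log p$ for $s=0$. The function $g$ is positive on $(0,1)$ and extends continuously by $g(0)=g(1)=0$. Hence $\Delta_s(X)>0$ for $X\in\Ls$, and a change of variable gives $\Delta_s(\lambda X)=\lambda\Delta_s(X)$ for $\lambda>0$. The case $s=0$ is the cumulative entropy of \cite{DCL}, and the Tsallis version comes from \cite{CLA, RS}.

We are concerned with the principal result of Dulac and Simon, Theorem 4 in \cite{DS}, which sharpened the bounds found in \cite{BBL} for $s=0$. It states that for every $s>-1/2$ the set $\{\Delta_s(X)/\sigma_X,\ X\in\Ls\}$ has closure $[0,C_s]$, where
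\begin{equation}
\label{Const}
C_0\;=\;\frac{\pi}{2\sqrt3}\qquad\mbox{and}\qquad C_s\;=\;\frac{s+1}{\sqrt{2s^2(2s+1)}}\,\sqrt{1-\frac{\Gamma^2(s+1)}{\Gamma(2s+1)}}\quad\mbox{for $s\ne0$.}
\end{equation}
In \cite{DS}, the upper bound is obtained for continuous laws through an integration by parts and the Cauchy-Schwarz inequality, and it is extended to laws with atoms by approximation. The interval is then filled with signed powers of the maximizer, which requires asymptotics for their entropy and their variance. The cases $s>0$, $s<0$ and $s=0$ are considered in turn.

The right endpoint has a longer history. When $s$ is a positive integer and $X$ is centered, $s\Delta_s(X)$ is the expected maximum of $s+1$ independent copies of $X$, and the bound $C_s$ is due to Moriguti \cite{M} - see also \cite{HD}. The maximizer is a Tukey lambda distribution, which also appears in \cite{KMD} for the paired entropies built on $g(p)+g(1-p)$. More recently, the supremum over symmetric laws with given mean and variance has been computed for general distortion functionals - see Proposition 4.2 in \cite{ZBYS}, Corollary 2 and Example 1 in \cite{ZY}, and Lemma 3.4 in \cite{LZZ}. The shortest argument we know is the one underlying these results: one represents the functional as an integral of the quantile function, symmetrizes the weight, and applies the Cauchy-Schwarz inequality together with its equality case. This gives the endpoint, and the rest of the range needs a further argument.

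In the present note we obtain the whole range at once, working directly on the integral \eqref{Def}. In Section 2 we subtract a quarter of the variance from the entropy and maximize the integrand separately at each point $x$ - see Proposition \ref{Key}. No quantile representation, integration by parts or approximation is needed. Carried out under the constraint $\pb[X>0]\le a$, the same maximization produces a random variable whose entropy is exactly half its variance. As $a$ varies, these random variables give every value in $(0,C_s]$, with no asymptotics to compute - see Theorem \ref{Range}. Maximizing under the integral sign is a classical idea, found in the Neyman-Pearson lemma and in the bathtub principle of \cite[Theorem 1.14]{LL}, and its link with the usual argument is explained in Remark \ref{Comm}. Section 3, which is independent, is devoted to the inequality for the Gamma function that is derived in \cite{DS} from the range theorem. None of the above references is used in the proofs.

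\section{The range in the symmetric case}

In this section we fix $s>-1/2$. Since $g''(t)=-(s+1)t^{s-1}$, including for $s=0$, the function
$$\phi(u)\;=\;g'(u)-g'(1-u)\;=\;(s+1)\int_u^{1-u}t^{s-1}\,dt$$
is strictly decreasing on $(0,1)$, with $\phi(1-u)=-\phi(u)$. Explicitly,
$$\phi(u)\;=\;\frac{s+1}{s}\,\bigl((1-u)^s-u^s\bigr)\quad\mbox{if $s\neq0$}\qquad\mbox{and}\qquad\phi(u)\;=\;\log\frac{1-u}{u}\quad\mbox{if $s=0$,}$$
so that $\phi$ is square integrable. For $a\in(0,1/2]$ we introduce the symmetric random variable
$$X_a\;=\;\phi(\U)\,\Un_{\{\min(\U,1-\U)<a\}},\qquad\mbox{with variance}\qquad\sigma_a^2\;=\;2\int_0^a\phi(u)^2\,du.$$
Up to scale, $X_{1/2}=\phi(\U)$ is the $s$-Logistic random variable of \cite{DS}, that is the Tukey lambda variable with parameter $s$. The following inequality contains all that we need.

\begin{Propo}
\label{Key}
Let $s>-1/2$ and $a\in(0,1/2]$. For every $X\in\Ls$ with $\pb[X>0]\le a$, one has
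$$\Delta_s(X)\;\le\;\frac{\sigma_X^2+\sigma_a^2}{4},$$
with equality if and only if $X\elaw X_a$.
\end{Propo}

\begin{proof}
By symmetry, $F(-x)=\bar F(x)$ for all but countably many $x$. Since $g(p)+g(1-p)=\int_0^p\phi(u)\,du$, folding the integral \eqref{Def} at zero gives
\begin{equation}
\label{Fold}
\Delta_s(X)\;=\;\int_0^\infty\!\!\int_0^{\bar F(x)}\phi(u)\,du\,dx.
\end{equation}
On the other hand, $\sigma_X^2=\int_0^\infty 2x\,\pb[|X|>x]\,dx=4\int_0^\infty x\bar F(x)\,dx$ is finite. Subtracting, and using $\bar F(x)\le a$ for $x>0$, we get
\begin{equation}
\label{Plus}
\Delta_s(X)-\frac{\sigma_X^2}{4}\;=\;\int_0^\infty\!\!\int_0^{\bar F(x)}(\phi(u)-x)\,du\,dx\;\le\;\int_0^\infty\!\!\int_0^{a}(\phi(u)-x)_+\,du\,dx.
\end{equation}
By Tonelli's theorem, the right-hand side equals $\frac12\int_0^a\phi(u)^2\,du=\sigma_a^2/4$.

As $\phi$ is strictly decreasing, the two inner integrals in \eqref{Plus} coincide exactly when $\bar F(x)$ is the length of the interval $\{u\in(0,a):\phi(u)>x\}$, and this length is $\pb[X_a>x]$. Equality in \eqref{Plus} thus means that $\bar F(x)=\pb[X_a>x]$ for almost every $x>0$. By right-continuity and symmetry, this is $X\elaw X_a$.
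\end{proof}

We can now prove Theorem 4 in \cite{DS}, in a form which also describes the range before its closure is taken.

\begin{theo}
\label{Range}
For every $s>-1/2$, one has
$$\{\Delta_s(X)/\sigma_X,\ X\in\Ls\}\;=\;(0,C_s]$$
with $C_s$ as in \eqref{Const}. In particular, the closed range is $[0,C_s]$. The value $C_s$ is attained if and only if $X$ is distributed as a positive multiple of $\phi(\U)$.
\end{theo}

\begin{proof}
Set $c=\sigma_{1/2}/2$ and let $X\in\Ls$. The ratio $\Delta_s(X)/\sigma_X$ is positive and scale invariant, so we may suppose $\sigma_X=2c$. By symmetry $\pb[X>0]\le1/2$, and Proposition \ref{Key} with $a=1/2$ reads $\Delta_s(X)\le 2c^2=c\,\sigma_X$, with equality if and only if $X\elaw\phi(\U)$. Moreover, the equality case of Proposition \ref{Key} gives
$$\frac{\Delta_s(X_a)}{\sigma_a}\;=\;\frac{\sigma_a}{2}\;=\;\left(\frac12\int_0^a\phi(u)^2\,du\right)^{1/2},$$
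which increases continuously from $0$ to $c$ as $a$ runs over $(0,1/2]$. Hence the range is $(0,c]$.

It remains to evaluate $c^2=\frac14\int_0^1\phi(u)^2\,du$. For $s\neq0$, expanding the square and using the Beta integral yields
$$c^2\;=\;\frac{(s+1)^2}{2s^2}\left(\frac1{2s+1}-\frac{\Gamma^2(s+1)}{\Gamma(2s+2)}\right)\;=\;C_s^2.$$
For $s=0$ we have $\pb[\phi(\U)>x]=1/(1+e^x)$, whence
$$c^2\;=\;\int_0^\infty\frac{x\,dx}{1+e^x}\;=\;\sum_{n\ge1}\frac{(-1)^{n-1}}{n^2}\;=\;\frac{\pi^2}{12}\;=\;C_0^2.\qedhere$$
\end{proof}

\begin{Rem}
\label{Comm}
(a) If one integrates first in $x$, and denotes by $q(u)$ the length of $\{x>0:\bar F(x)>u\}$, then \eqref{Plus} becomes the integrated form of $\phi q-q^2/2\le\phi^2/2$. This is the inequality behind Cauchy-Schwarz, and the quadratic case of the Fenchel-Young inequality used for distortion premiums in \cite{P}. The upper bound is therefore a close relative of the classical one. The advantage of integrating first in $u$ is that the quantile function of $X$ never has to be introduced, and that the equality case is read off the sign of $\phi(u)-x$.

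\medskip

(b) The rescaling in the above proof works for every $a\in(0,1/2]$. It shows that $\sigma_a/2$ is the maximum of $\Delta_s(X)/\sigma_X$ over all $X\in\Ls$ with $\pb[X>0]\le a$. Each point of the range is thus itself a sharp bound.

\medskip

(c) The variable $X_a$ has an atom at zero when $a<1/2$. This is allowed in Theorem 4 of \cite{DS}, but the range is the same for continuous laws. Indeed, for $t\in[0,1]$ write $(1-t)X_a+tX_{1/2}=q_t(\U)$, with $q_t$ non-increasing and $q_t(1-u)=-q_t(u)$. By \eqref{Fold} and Tonelli's theorem, this random variable has entropy $\int_0^{1/2}\phi\,q_t\,du$, and its variance is $2\int_0^{1/2}q_t^2\,du$. Its ratio therefore moves continuously from $\sigma_a/2$, which is as small as we wish, to $C_s$. For $t>0$ the function $q_t$ is strictly decreasing, so that $q_t(\U)$ has no atom.
\end{Rem}

For $s=0$, the variable $\phi(\U)$ is logistic with variance $4C_0^2=\pi^2/3$, and the last statement of Theorem \ref{Range} gives back Corollary 3 in \cite{DS}.

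\begin{Coro}
Among all $X\in\Ls$ with $\sigma_X=1$, the cumulative entropy $\Delta_0(X)$ is maximal if and only if $X\elaw\frac{\sqrt3}{\pi}\log(\U^{-1}-1)$.
\end{Coro}

\section{An inequality for the Gamma function}

In this section we turn to Corollary 4 in \cite{DS}. Its proof there distinguishes several ranges of $s$ and, on $(-1/2,0)\cup(0,1)$, compares the symmetric and the unconstrained maximizers of $\Delta_s$. We observe that for all $s>-1/2$ the difference between the two sides is a positive multiple of a variance. As usual, $1/\Gamma$ vanishes at the non-positive integers.

\begin{Propo}
For every $s\ge-3/2$, one has
$$\frac{\Gamma^2(s+2)}{\Gamma(2s+1)}\;\ge\;1+2s-s^2,$$
with equality only for $s=0$ and $s=1$.
\end{Propo}

\begin{proof}
For $s>-1/2$, the Beta integral gives
$${\rm Var}\bigl(\U^s+(1-\U)^s\bigr)\;=\;\frac{2}{2s+1}+\frac{2\,\Gamma^2(s+1)}{\Gamma(2s+2)}-\frac{4}{(s+1)^2},$$
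which can be rewritten as
$$\frac{\Gamma^2(s+2)}{\Gamma(2s+1)}-(1+2s-s^2)\;=\;\frac{(2s+1)(s+1)^2}{2}\;{\rm Var}\bigl(\U^s+(1-\U)^s\bigr)\;\ge\;0.$$
The function $u^s+(1-u)^s$ has second derivative $s(s-1)(u^{s-2}+(1-u)^{s-2})$, so the variance vanishes only for $s=0$ and $s=1$.

For $s=-1/2$ the claim is $0>-1/4$. For $s\in[-3/2,-1/2)$, the ratio $r=\Gamma^2(s+2)/\Gamma(2s+3)$ lies in $[0,1]$ by the log-convexity of $\Gamma$ on $(0,\infty)$. Since $(2s+1)(2s+2)\ge-1/4$, we obtain
$$\frac{\Gamma^2(s+2)}{\Gamma(2s+1)}\;=\;(2s+1)(2s+2)\,r\;\ge\;-\frac14\;>\;2-(1-s)^2\;=\;1+2s-s^2.\qedhere$$
\end{proof}

\end{document}
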